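# Exact Sequence Interpolation with Smooth Transformers: All-or-Nothing Collapse and the Cost of Input Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alcalde, Fantuzzi and Zuazua showed that ReLU transformers map long input sequences exactly onto short output sequences with a parameter count independent of the input length. They attributed this to the clustering effect of self-attention. We prove that the phenomenon disappears for GELU, SiLU, tanh and every other analytic, differentially algebraic activation. For almost every input of $n$ tokens, and for all weights simultaneously, a softmax transformer of their architecture with $P$ parameters either merges all tokens or leaves at least $n-\mathcal O(P)$ of them distinct. Reaching an output of two tokens therefore costs $\Theta(n)$ parameters, whatever the depth. For arbitrary unmasked architectures, including multiple heads, gates and normalization, the size must still be $\Omega(n^{1/7})$. The proofs use Ax's transcendence theorem to treat the attention weights as almost independent variables. Conversely, with ReLU activations, length independence needs no clustering and survives causal masking. The last result answers a question of the same authors.

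**Keywords:** Self-Attention, Exact Interpolation, Lower Bounds, Token Clustering, Functional Transcendence

## 1 Introduction

Transformers are often asked to turn a long input into a short output. Alcalde, Fantuzzi and Zuazua [1] proved that they can do so exactly, with a number of parameters governed by the outputs alone. The decisive step of their construction collapses the tokens of each input onto a few leaders. Hardmax attention does this exactly. A softmax layer, as they observe, does it only approximately, and they remove the error with ReLU layers.

This leaves open which component is responsible for the efficiency. The question matters because most current transformers use softmax attention with smooth activations. A deep model of this kind computes on the order of $n^2$ attention weights per layer, and its parameters may be tuned to the input with unlimited precision. It is not evident that it cannot cancel the errors by itself. We prove that it cannot, unless its size grows with the input.

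### 1.1 Summary of contributions

- *All-or-nothing collapse.* On a generic long input, a smooth transformer merges either all tokens or very few. No restriction is placed on depth, weight magnitude or precision.
- *The sharp cost of input length.* In the architecture of [1], replacing ReLU by a smooth activation raises the cost of a two-token output from $\mathcal O(1)$ to $\Theta(n)$ parameters. Other unmasked architectures still need polynomial size.
- *The source of length independence.* With ReLU activations, one averaging layer suffices for generic data. Length independence also holds under causal masking.
- *Implications for regularized training.* Below the threshold, the training loss can tend to zero while the global minimizers diverge.

### 1.2 Problem statement

Fix $d\ge1$. A *sequence* is a tuple $X=(x_1,\dots,x_n)$ of *tokens* in $\mathbb R^d$, and $|X|$ is its number of distinct tokens. A dataset consists of inputs $X^1,\dots,X^N$ of lengths $n^j$ and outputs $Y^1,\dots,Y^N$ with $m^j\le n^j$ distinct tokens. We set $M=\sum_j m^j$ and $n_{\max}=\max_j n^j$. Following [1], the equation $\mathrm T(X)=Y$ means equality of sets.

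**Problem 1.1.** Determine how large a transformer $\mathrm T$ must be to satisfy $\mathrm T(X^j)=Y^j$ for all $j\in[N]$.

We call a softmax transformer *smooth* if it satisfies the following assumption.

**Assumption 1.2.** The activations belong to a fixed finite set. Each activation $\sigma$ is real analytic on $\mathbb R$, and the algebra $\mathbb R[\sigma,\sigma',\sigma'',\dots]$ has finite transcendence degree over $\mathbb R$.

This covers GELU, its tanh approximation, SiLU, softplus, sigmoid, tanh, sine and polynomials. For example, all derivatives of GELU are polynomials in $t$, $e^{-t^2/2}$ and the Gaussian distribution function.

### 1.3 Main results

Section 3 defines two classes of models. *Basic* transformers have the architecture of [1], with any depth and any feed-forward widths. *General* transformers allow any arrangement of unmasked attention heads, residual connections, gates and normalization layers.

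**Theorem 1.3 (Collapse in basic transformers).** *There is a constant $C$, depending only on $d$ and the activations, with the following property. For every $n$ and almost every $X\in(\mathbb R^d)^n$, every smooth basic transformer $\mathrm T$ with $P$ parameters satisfies*
$$|\mathrm T(X)|=1\qquad\text{or}\qquad|\mathrm T(X)|\ge n-CP .$$

**Theorem 1.4 (Collapse in general transformers).** *There is a constant $C$, depending only on the activations, with the following property. For every $n$ and almost every $X\in(\mathbb R^d)^n$, every smooth general transformer $\mathrm T$ of size $P$ and attention size $s\le P$ satisfies*
$$|\mathrm T(X)|=1\qquad\text{or}\qquad|\mathrm T(X)|\ge n-Cs^6P .$$

In both theorems, the architecture and its weights may be chosen after $X$. Together with the constructions in Section 1.5, they give the following answer to Problem 1.1.

**Corollary 1.5.** *For almost all inputs, all outputs and every $j$ with $m^j\ge2$, a smooth interpolating transformer satisfies*
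$$P\ge\frac{n^j-m^j}{C}\quad\text{if it is basic},\qquad P\ge\Big(\frac{n^j-m^j}{C}\Big)^{1/7}\quad\text{in general.}$$
*Fix $d$, $N$, $M$ and a non-polynomial smooth activation, and let all $m^j\ge2$. Then, for almost all inputs, the least parameter count of a basic interpolating transformer is $\Theta(n_{\max})$.*

### 1.4 Related work

The closest work is [1]. It obtains $\mathcal O(dM)$ parameters with ReLU activations, and it notes that $dM$ parameters are necessary for smoothly parametrized models, by a dimension count on the outputs. Our lower bounds hold even for one input and a fixed output of two tokens.

Kim, Kim and Mozafari [10] and Kajitsuka and Sato [8] study the memorization of discrete labels. The latter show that averaging suffices when there is one label per sequence. They also prove a length-dependent lower bound for hardmax transformers when every token has its own label, so that the information to be stored grows with the length. Other limitations of real-valued softmax transformers have been obtained through VC dimension [5, 12]. The controllability results in [7, 14] give approximate interpolation of measures or exact interpolation between sequences of equal length.

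Clustering in the limit of infinite depth is established in [2, 6]. Our theorems concern exact clustering at finite depth. Nikolaou et al. [15] use analyticity to show that, for *almost all weights*, different prompts have different representations. Such an argument does not apply to interpolation, where the weights are chosen precisely to produce coincidences. We therefore need a statement about *all weights*.

Our reduction in Lemma 4.1 is a dimension count in the spirit of Sontag [16]. The main external tool is the theorem of Ax [3]. The commutator argument in Lemma 4.3 adapts an idea from his proof; see also Kirby [11] on derivations compatible with the exponential.

### 1.5 Parameter complexity of smooth versus ReLU transformers

**Proposition 1.6.** *For almost all inputs and all outputs, the dataset is interpolated by:*

1. *a basic transformer with any given non-polynomial smooth activation and $\mathcal O(d\sum_jn^j)$ parameters;*
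2. *such a transformer with $\mathcal O(dN)$ parameters, if all $m^j=1$;*
3. *a two-block basic ReLU transformer with uniform attention and $\mathcal O(dM)$ parameters;*
4. *a smooth general transformer of size $\mathcal O(dM+n_{\max})$.*

*Proof.* Let $t_i$ be the first coordinate of $x_i$, and let bars denote means over a sequence. For almost all inputs, the $t_i$ are distinct throughout the dataset, and so are the $N$ means $\bar t$.

(1) On any $k$ points, the functions $\sigma(\langle u,x\rangle+b)$ span all functions [13], so $k$ of them do. One feed-forward layer of width $\sum_jn^j$ thus suffices.

(2) Replace every token by $\bar x$, and apply (1) to the $N$ means.

(3) Apply $x_i\mapsto x_i+\alpha\bar x$. For large $\alpha$, the first coordinates of different sequences occupy disjoint intervals. In the $j$-th interval, send the first $m^j-1$ tokens to $y^j_1,\dots,y^j_{m^j-1}$ and the others to $y^j_{m^j}$. A piecewise affine function with $M$ plateaus does this, using at most $2M$ ReLU units.

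(4) Any scalar that depends only on $j$ is a polynomial in $\bar t$, and costs $\mathcal O(N)$ operations. Select $m^j-1$ leaders in each $X^j$. Let $c_i=\prod(t_i-t^*)$, where $t^*$ runs over the first coordinates of all leaders in the dataset. The classical recursion
$$h_i^0=1,\qquad h_i^r=\frac{n^j}{r}\,\overline{c\,h^{r-1}}-c_ih_i^{r-1}$$
computes the $r$-th elementary symmetric polynomial of $(c_\ell)_{\ell\ne i}$. Exactly $r^j=n^j-m^j+1$ of the $c_\ell$ are nonzero, so $h_i:=h_i^{r^j}$ is nonzero precisely at the leaders. We select this value by
$$h_i=\sum_{r\le n_{\max}}h_i^r\prod_{r'\in[n_{\max}]\setminus\{r\}}\frac{r^j-r'}{r-r'},$$
which takes $\mathcal O(n_{\max})$ operations using partial products. Finally, output $y^j_{m^j}+h_iQ(t_i)$, where the vector polynomial $Q$ of degree less than $M$ sends the leaders to their targets. ∎

Parts (2) and (4) show that both alternatives in our theorems occur, and that partial collapse becomes possible at size $\mathcal O(n)$.

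### 1.6 Organization of the paper

Section 2 treats regularized training, and Section 3 defines the models. The tools developed in Section 4 are used to prove Theorem 1.3 in Section 5 and Theorem 1.4 in Section 6. Section 7 covers causal masking and open questions.

## 2 Implications for regularized training

Let $d_H$ be the Hausdorff distance, and consider
$$F_\varepsilon(\theta)=\mathcal L(\theta)+\varepsilon\|\theta\|^2,\qquad\mathcal L(\theta)=\frac1N\sum_{j}d_H(\mathrm T_\theta(X^j),Y^j)^2 .$$
If an exact interpolant exists, then $\min F_\varepsilon=\mathcal O(\varepsilon)$. In [1, Section 2], this scaling serves as a test of global convergence. For smooth models on long inputs, global minimizers fail the test even though they fit the data arbitrarily well.

**Proposition 2.1.** *Take inputs outside the null sets of Theorem 1.3, and a basic architecture with $P$ parameters that interpolates the dataset when its activation is ReLU. Suppose that $2\le m^j<n^j-CP$ for some $j$. If ReLU is replaced by GELU, SiLU or softplus, then any minimizers $\theta_\varepsilon$ of $F_\varepsilon$ satisfy, as $\varepsilon\to0$,*
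$$F_\varepsilon(\theta_\varepsilon)\to0,\qquad\|\theta_\varepsilon\|\to\infty,\qquad F_\varepsilon(\theta_\varepsilon)/\varepsilon\to\infty .$$

*Proof.* For these activations, $\sigma(ct)/c$ converges uniformly to ReLU as $c\to\infty$. Hence $\inf\mathcal L=0$, which gives the first limit. An accumulation point of the minimizers would have zero loss, contradicting Theorem 1.3. This gives the second limit. The third follows from $F_\varepsilon\ge\varepsilon\|\theta\|^2$. ∎

## 3 The transformer architecture

### 3.1 Basic transformers

A basic transformer alternates the layers
$$\mathrm{FF}(z)=\eta z+W\sigma(Uz+b),\qquad\mathrm{SA}_i(Z)=\rho z_i+\alpha\,\frac{\sum_\ell e^{\langle Az_i,z_\ell\rangle}z_\ell}{\sum_\ell e^{\langle Az_i,z_\ell\rangle}}$$
on tokens in $\mathbb R^d$. Here $\eta,\rho,\alpha$ are scalars, and every layer has its own parameters. The matrix $A$ absorbs the temperature. It may be arbitrary or, as in [1], a multiple of the identity plus a rank-one matrix.

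### 3.2 General transformers

A general transformer is a finite program executed at every token. Its first $d$ *registers* hold the coordinates of the token. Each instruction creates one more register, equal to one of the following:

- a real parameter, shared by all tokens;
- the sum or the product of two earlier registers;
- an activation applied to an earlier register;
- an *attention channel* $\sum_\ell e^{\langle q_i,k_\ell\rangle}v_\ell\big/\sum_\ell e^{\langle q_i,k_\ell\rangle}$, where $v$ is an earlier register and $q,k$ are lists of earlier registers.

The output is a list of registers. The *size* $P$ is the number of registers. The *attention size* $s$ is $d$ plus the number of attention channels.

Basic transformers and standard multi-head transformers, with or without gated feed-forward layers, have size at most proportional to their parameter count. Layer normalization with a positive stabilizing constant $\epsilon$ is also covered. Indeed, with the smooth activation $\varrho(t)=(1+t^2)^{-1/2}$, the recursion $r_0=\epsilon^{-1/2}$, $r_k=r_{k-1}\varrho(z^kr_{k-1})$ over the coordinates $z^k$ of $z$ computes $(\epsilon+\|z\|^2)^{-1/2}$. Fixed additive positional encodings only translate the null set.

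## 4 Useful technical results

### 4.1 Reduction to a normal form

The *pattern* of an output is the partition of $[n]$ into classes of equal tokens. There are countably many architectures and finitely many patterns, so we may treat them one at a time.

**Lemma 4.1.** *Fix a smooth architecture with at most $P$ parameters, and fix a pattern. Suppose that the set of inputs on which some parameter vector produces this pattern is not null. Then a single parameter vector produces it on a nonempty analytic submanifold $S\subset(\mathbb R^d)^n$ of codimension at most $P$.*

*Proof.* The pairs $(\theta,X)$ producing the pattern form a semianalytic set, hence a countable union of analytic submanifolds [4]. By Sard's theorem, the projection of one of them to $X$ is a submersion at some point. It then has a local analytic section $X\mapsto(\theta(X),X)$. Take a level set of $\theta(\cdot)$ near a point of maximal rank. ∎

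From now on, $\theta$ is fixed. The next lemma removes redundant attention computations. It describes each token by coordinates $\xi=(x,u^1,\dots,u^{w-d})$ in a domain $\Omega$, equipped with a base point $o$ and an algebra $\mathcal A$ of analytic functions.

A function has *level* $t$ if it depends only on $\xi^{\le t}=(x,u^1,\dots,u^t)$. A *kernel* of level $t$ is a finite sum of products $f(\xi)g(\xi')$, where $f,g\in\mathcal A$ have level $t$ and vanish at $o$. We write $\lambda^\top(\xi,\xi')=\lambda(\xi',\xi)$.

**Lemma 4.2 (Normal form).** *Consider a smooth transformer of size $P$ and attention size $s$. After replacing $S$ by a submanifold analytically diffeomorphic to a ball, there are a convex open set $\Omega\subset\mathbb R^w$, a point $o\in\Omega$, an algebra $\mathcal A$ and analytic maps $\xi_i=(x_i,u_i):S\to\Omega$ such that:*

1. *Every register of token $i$ equals $f(\xi_i)$ on $S$, with $f\in\mathcal A$ independent of $i$.*
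2. *For each $a$, there are a nonzero kernel $\lambda_a$ and a function $v_a\in\mathcal A$, both of level $a-1$, such that*
$$u_i^a=\sum_{\ell=1}^nF_a(\xi_i,\xi_\ell),\qquad F_a(\xi,\xi')=e^{\lambda_a(\xi,\xi')}v_a(\xi').\tag{4.1}$$
3. *The functions $v_a$ that share a kernel are linearly independent over $\mathbb R$.*
4. *$\mathcal A$ contains the coordinates and the functions $e^{\lambda_a(\xi,\xi)}$, and it is closed under partial differentiation.*
5. *$w\le2s$. Moreover, $w$, $\operatorname{codim}S$ and $\operatorname{trdeg}\mathcal A$ are at most $R:=C_0P$, where $C_0$ depends only on the activations.*

*Proof.* Start with $\Omega=\mathbb R^d$, $o=0$ and the polynomial algebra, and follow the program. Parameters, sums and products require no change. For an activation $\sigma(f)$, adjoin all $\sigma^{(k)}(f)$, $k\ge0$. By Assumption 1.2, this raises the transcendence degree by a bounded amount.

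For an attention channel, set
$$\lambda(\xi,\xi')=\langle q(\xi)-q(o),k(\xi')-k(o)\rangle,\qquad\beta=\langle q(o),k(\cdot)\rangle .$$
Terms of the score that depend only on the query cancel. The channel therefore equals $Z_i(e^\beta v)/Z_i(e^\beta)$, where $Z_i(g)=\sum_\ell e^{\lambda(\xi_i,\xi_\ell)}g(\xi_\ell)$. Adjoin $e^\beta$ and $e^{\lambda(\xi,\xi)}$ to $\mathcal A$. Then treat $g=e^\beta$ and $g=e^\beta v$, in this order, as follows.

- If $\lambda=0$, then $Z_i(g)$ is independent of $i$. Make it constant on $S$ by passing, if necessary, to a small ball in a regular level set. The codimension grows by at most one.
- If $\lambda\ne0$ and $g$ is a linear combination of the $v_a$ with $\lambda_a=\lambda$, then $Z_i(g)$ is the same combination of the $u_i^a$.
- Otherwise, create a coordinate $u^a$ with $\lambda_a=\lambda$ and $v_a=g$. Replace $\Omega$ by $\Omega\times\mathbb R$ and $o$ by $(o,g(o))$.

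In each case, $Z_i(g)$ is an affine function of $\xi_i$ that does not depend on $i$. For $g=e^\beta$, this affine function is positive at $o$ and on every $\xi_i(S)$. Intersect $\Omega$ with the set where it is positive, and adjoin its reciprocal to $\mathcal A$. The domain stays convex, and the identity theorem preserves properties (2) and (3). Counting the operations gives (5). ∎

### 4.2 Derivations and attention weights

Let $K$ be the fraction field of the analytic functions on $S$. Let $K_0$ be the subfield generated by all $f(\xi_i)$ with $f\in\mathcal A$ and $i\in[n]$. Transcendence degrees are taken over $\mathbb R$ unless stated otherwise. By Lemma 4.2,
$$\operatorname{trdeg}K_0\le nR .$$
We use the following consequence of [3, Theorem 3].

**Ax's theorem.** *If analytic functions $\gamma_1,\dots,\gamma_r$ on $S$ are $\mathbb Q$-linearly independent modulo constants, then $\mathbb R(\gamma_1,\dots,\gamma_r,e^{\gamma_1},\dots,e^{\gamma_r})$ has transcendence degree at least $r$.*

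Let $\mathcal D$ be the $K$-vector space of $\mathbb R$-linear derivations $\partial:K\to K$ that obey the chain rule at each token:
$$\partial\big(f(\xi_i)\big)=\nabla f(\xi_i)\cdot\partial\xi_i\qquad(f\in\mathcal A,\ i\in[n]).$$
It contains the coordinate derivatives of $S$ and all derivations that vanish on $K_0$. It is closed under commutators, by the symmetry of second derivatives.

Elements of $\mathcal D$ need not obey the chain rule for exponentials that involve two tokens. For an analytic function $\gamma\in K_0$, we measure the failure by
$$\omega_\partial(\gamma)=e^{-\gamma}\partial(e^\gamma)-\partial\gamma .$$
This expression is $K$-linear in $\partial$ and $\mathbb Q$-linear in $\gamma$. It vanishes when $\gamma$ is constant or $\partial$ is a coordinate derivative.

**Lemma 4.3.** *Let $(\gamma_e)_{e\in E}$ be a finite family of analytic functions in $K_0$, of $\mathbb Q$-rank $r$ modulo constants. The space*
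$$\mathcal E=\{(\omega_\partial(\gamma_e))_{e\in E}:\partial\in\mathcal D\}\subset K^E$$
*has a basis of real vectors, and $\dim_K\mathcal E\ge r-nR$.*

*Proof.* For a coordinate derivative $D$, direct computation gives
$$\omega_{[D,\partial]}(\gamma)=D\,\omega_\partial(\gamma)-\partial\,\omega_D(\gamma)=D\,\omega_\partial(\gamma).$$
Thus $\mathcal E$ is closed under entrywise differentiation. Take its basis in reduced row echelon form. The derivative of a basis vector lies in $\mathcal E$ and vanishes at all pivots, so it is zero. The basis is therefore real.

By Ax's theorem, at least $r-nR$ of the $e^{\gamma_e}$ are algebraically independent over $K_0$. In characteristic zero, derivations of $K$ that vanish on $K_0$ can take arbitrary values on them. This gives the dimension bound. ∎

For $\tau\in K^E$, let $\langle\tau\rangle\subset\mathbb R^E$ be the space of vectors $(\chi(\tau_e))_e$, where $\chi:K\to\mathbb R$ is $\mathbb R$-linear. Its dimension equals that of the real span of the entries of $\tau$. If $\tau$ annihilates a space with a real basis, then so does $\langle\tau\rangle$.

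**Lemma 4.4 (Counting).** *Let $K_0\subset K_1\subset K$ be fields with $\operatorname{trdeg}K_1\le2nR$. Take finitely many analytic functions in $K_0$ that are $\mathbb Q$-linearly independent modulo constants, and divide them into $k$ sets. For each set, let $\tau_j$ be the value of a nonconstant Laurent polynomial over $K_1$ at the exponentials of its members. Then*
$$k\le2nR+\dim\operatorname{span}_{\mathbb R}\{\tau_1,\dots,\tau_k\}.$$

*Proof.* Let $r$ be the number of functions. The transcendence degree of $K_2=K_1(\tau_1,\dots,\tau_k)$ is at most the right-hand side. The exponentials of each set satisfy a nontrivial equation over $K_2$. Adjoining all of them therefore adds at most $r-k$ to the transcendence degree. By Ax's theorem, the total is at least $r$. ∎

### 4.3 Free tokens

Let $I,B\subset[n]$ be disjoint. We call $I$ *free over $B$ at level $t$* if $(\partial\xi_i^{\le t})_{i\in I}$ takes all values in $(K^{d+t})^I$ as $\partial$ ranges over the elements of $\mathcal D$ that annihilate $(\xi_j^{\le t})_{j\in B}$. We simply say *free* when $B=\emptyset$.

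A *relation* of level $t$ is a vector $(c_i)_{i\in[n]}$, with $c_i\in K^{d+t}$, such that $\sum_ic_i\cdot\partial\xi_i^{\le t}=0$ for all $\partial\in\mathcal D$. Relations for a subspace of $\mathcal D$ are defined in the same way. By duality, $I$ is free over $B$ exactly when every relation supported in $I\cup B$ vanishes on $I$.

We often use the following *deletion principle*. Suppose that a space of vectors indexed by tokens has a projection of dimension at most $k$ onto a set $J$. Then there are at most $k$ tokens in $J$ such that any vector of the space vanishing on them vanishes on $J$. To find them, choose a basis among the coordinate functionals on $J$.

**Lemma 4.5.** *Let $I$ be free over $B$ at level $t$.*

1. *If $\nu_{i\ell}$ are kernels of level $t$, indexed by $i<\ell$ in $I\cup B$, and $\sum\nu_{i\ell}(\xi_i,\xi_\ell)$ is constant on $S$, then $\nu_{i\ell}=0$ whenever $i,\ell\in I$.*
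2. *Any $h$ linearly independent functions of level $t$ in $\mathcal A$, evaluated at any $h$ tokens of $I$, give an invertible matrix over $K$.*

*Proof.* Let $H$ be a polynomial in the quantities $f(\xi_i)$, with $i\in I\cup B$ and $f\in\mathcal A$ of level $t$. Suppose that $H$ is constant on $S$. The chain rule and freeness show that its partial derivatives in the variables $(\xi_i)_{i\in I}$ vanish on $S$. These are expressions of the same kind, so all higher derivatives vanish too. By analyticity, $H$ is constant on $\Omega^I$ once the tokens in $B$ are fixed at their values at a point of $S$.

For (1), take the alternating sum of the four values of $H$ with $\xi_i\in\{\xi,o\}$ and $\xi_\ell\in\{\xi',o\}$. Only $\nu_{i\ell}(\xi,\xi')$ remains. For (2), take $H$ to be the determinant, which is not identically zero on $\Omega^h$. ∎

This reduces both theorems to one task. If the pattern has at least two classes, some output coordinate $f$ is nonconstant on $\Omega$. By part (2) applied to $1$ and $f$, the tokens of a set that is free at the top level $w-d$ lie in different classes. **It therefore suffices to find a large free set at the top level.**

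### 4.4 Linearized attention

Let $\psi_i^a$ be the differential of $u_i^a-\sum_\ell F_a(\xi_i,\xi_\ell)$, regarded as a function on $\Omega^n$, evaluated along $S$. It is a linear form with coefficients in $K$. It involves $u_i^a$ with coefficient one, and otherwise only coordinates of level $a-1$. Applying $\partial\in\mathcal D$ to (4.1) gives
$$\psi_i^a(\partial\xi)=\sum_{\ell\ne i}F_a(\xi_i,\xi_\ell)\,\omega_\partial\big(\lambda_a(\xi_i,\xi_\ell)\big).\tag{4.2}$$
The diagonal term is absent because $F_a(\xi,\xi)\in\mathcal A$.

Fix a set $\mathfrak a$ of $h$ indices. An *array* is a family $p=(p_i^a)_{i\in[n],a\in\mathfrak a}$ in $K$. Its *support* is the set of tokens $i$ with $p_i\neq0$. For a kernel $\lambda$, put
$$G_{i\ell}^\lambda(p)=\sum_{a:\lambda_a=\lambda}p_i^av_a(\xi_\ell)+\sum_{a:\lambda_a=\lambda^\top}p_\ell^av_a(\xi_i).$$
A pair $\{i,\ell\}$ of distinct tokens is an *edge* of $p$ if some $G_{i\ell}^\lambda(p)$ is nonzero.

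Choose a $\mathbb Z$-basis $\mu_1,\dots,\mu_q$ of the group generated by the $\lambda_a$ and $\lambda_a^\top$ with $a\in\mathfrak a$, so that $q\le2h$. For $e=(i,\ell,k)$ with $i<\ell$, define the *exponent* $\gamma_e=\mu_k(\xi_i,\xi_\ell)$. Summing (4.2) and expanding each kernel in this basis gives
$$\sum_{i,a}p_i^a\psi_i^a(\partial\xi)=\sum_{i<\ell}\sum_\lambda G_{i\ell}^\lambda(p)\,e^{\lambda(\xi_i,\xi_\ell)}\,\omega_\partial\big(\lambda(\xi_i,\xi_\ell)\big)=\sum_e\tau_e(p)\,\omega_\partial(\gamma_e).\tag{4.3}$$
Here $\tau_{(i,\ell,k)}(p)=\sum_\lambda n_k(\lambda)G^\lambda_{i\ell}(p)e^{\lambda(\xi_i,\xi_\ell)}$, where $\lambda=\sum_kn_k(\lambda)\mu_k$.

The vector $\tau(p)$ vanishes off the edges. Since the kernels $\lambda_a$ are nonzero, each edge carries an entry of $\tau(p)$ that is a nonconstant Laurent polynomial over $K_0(p)$ in the $q$ exponentials of that edge. Also, $\operatorname{trdeg}K_0(p)\le2nR$. Thus Lemma 4.4 bounds the number of edges whenever their exponents are independent.

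Some nonzero arrays have no edges. Call $p$ *skew* if
$$p_i^a=\sum_bC_{ab}v_b(\xi_i),\qquad C_{ab}=-C_{ba}\in K,\qquad C_{ab}=0\text{ unless }\lambda_b=\lambda_a^\top.\tag{4.4}$$
Substitution shows that all $G^\lambda_{i\ell}(p)$ then vanish. The next lemma is a quantitative converse.

**Lemma 4.6 (Arrays with few edges).** *Let $I$ be free at a level that contains all $v_a$, $a\in\mathfrak a$. Let $\kappa\ge1$ and $|I|\ge32h\kappa$. Let $\mathcal P$ be a linear space of arrays, each with at most $\kappa|I|$ edges inside $I$. Then each $p\in\mathcal P$ agrees with a unique skew array $p^\circ$ on all but at most $8h\kappa$ tokens of $I$. The map $p\mapsto p^\circ$ is linear.*

*Proof.* Call a token *light* if it has at most $|I|/(4h)$ neighbours in $I$. At most $8h\kappa$ tokens of $I$ are not light. Choose $h$ light tokens, and remove them and their neighbours from $I$. The remaining set $Q$ has at least $3|I|/4-h$ elements.

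For $\ell\in Q$, the equations $G^\lambda_{i\ell}(p)=0$ hold at the $h$ chosen tokens $i$. By Lemma 4.5(2), we can solve them for $p_\ell$ and obtain
$$p_\ell^b=\sum_aC_{ba}v_a(\xi_\ell)\qquad(\ell\in Q).$$
The matrix $C$ is independent of $\ell$, and $C_{ba}=0$ unless $\lambda_b=\lambda_a^\top$.

Every light token $i$ has at least $h$ non-neighbours $\ell\ne i$ in $Q$. Substituting the last formula into $G^\lambda_{i\ell}(p)=0$ and using Lemma 4.5(2) again gives
$$p_i^a=-\sum_bC_{ba}v_b(\xi_i)\qquad(i\text{ light}).$$
The set $Q$ contains at least $h$ light tokens. Comparing the two formulas there shows that $C$ is antisymmetric. Hence $p$ agrees with a skew array at all light tokens.

By Lemma 4.5(2), a skew array that vanishes at $h$ tokens of $I$ is zero. Uniqueness and linearity follow because $|I|\ge3\cdot8h\kappa+h$. ∎

Finally, since $K$ is infinite, every linear space of arrays has an element whose support contains the supports of all the others.

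## 5 Proof of Theorem 1.3

### 5.1 Proof strategy

We follow a free set through the layers. In a basic transformer, every nontrivial attention layer introduces new exponents. A token that ceases to be free then forces about $n$ algebraic coincidences among the attention weights. Ax's theorem allows only $\mathcal O(nR)$ of these in the whole network, so only $\mathcal O(R)$ tokens are lost, regardless of depth.

Here $R$ is at most a constant times the parameter count. Put $C_1=10+(d+1)^2$. We may assume that $n/R$ exceeds a large constant depending on $d$, since the theorem is otherwise trivial. We shall find a top-level free set of at least $n-C_1R$ tokens.

### 5.2 Active layers

Build the normal form without the channels of layers that have $\alpha=0$. Call an attention layer *active* if $\alpha\ne0$ and its kernel is nonzero. The coordinates created by the $t$-th active layer form *group* $t$, and $x$ forms group $0$. Let $z^t\in\mathcal A^d$ be the token state just after that layer, with $z^0=x$.

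We claim that $z^t(\Omega)$ lies in an affine subspace $H_t$, and that $z^t$ is a submersion into $H_t$ as a function of group $t$ alone. By the identity theorem on $H_t^I$, the claim has the following consequence.

$(*)$ *Let $\Psi$ be analytic on $(\mathbb R^d)^I$. If all derivatives of positive order of $\Psi((z^t(\xi_i))_{i\in I})$ in the group-$t$ variables vanish at one point, then this function is constant on $\Omega^I$.*

The claim is clear for $t=0$. Assume it for $t-1$. Inactive attention layers act as affine maps of each token. The state $y$ entering the $t$-th active layer is therefore an analytic function of $z^{t-1}$, defined on all of $\mathbb R^d$. The kernel $\lambda$ of this layer is nonconstant, so by $(*)$ it depends on group $t-1$. No earlier kernel does, so $\lambda$ is new.

Consequently, group $t$ consists of one coordinate $u^0$ for $e^\beta$ and one coordinate $u^b$ for each $e^\beta y^b$ in a maximal family with $1$ and the $y^b$ linearly independent. It has at most $d+1$ elements. These $y^b$ are affine coordinates on the affine hull $H$ of $y(\Omega)$. The attention average is the point of $H$ with coordinates $u^b/u^0$. Since $\alpha\ne0$, the claim holds with $H_t=\rho H+\alpha H$.

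### 5.3 A bound shared by all layers

Let $\Gamma_t$ be the $\mathbb Q$-span, modulo constants, of the exponents of the first $t$ active layers. Let $\Gamma$ be the last of these spaces, and choose a basis of $\Gamma$ adapted to the filtration. By Lemma 4.3, the maps $\omega_\partial$ form a subspace $\mathcal E\subset\operatorname{Hom}_{\mathbb Q}(\Gamma,K)$ with a real basis and codimension at most $nR$.

Let $\mathcal E'\subset\mathcal E$ come from the derivations that annihilate every $x_i$. It has codimension at most $R$ in $\mathcal E$. Indeed, at most $R$ linear conditions on $\partial$ make $(\partial x_i)_i$ tangent to $S$. We can then subtract a $K$-linear combination of coordinate derivatives, which does not change $\omega_\partial$.

Take the elements of $\mathcal E$ and $\mathcal E'$ that vanish on $\Gamma_{t-1}$, and restrict them to $\Gamma_t$. This gives spaces
$$\mathcal E'_t\subset\mathcal E_t\subset\operatorname{Hom}_{\mathbb Q}(\Gamma_t/\Gamma_{t-1},K),$$
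and $\mathcal E_t$ has a real basis. Put $e_t=\operatorname{codim}\mathcal E_t$ and $k_t=\dim\mathcal E_t/\mathcal E'_t$. Dimensions add along a filtration, so
$$\sum_te_t\le nR,\qquad\sum_tk_t\le R.\tag{5.1}$$

### 5.4 Propagation of freeness

We construct sets $I_0\supset I_1\supset\cdots$, each missing at most $C_1R$ tokens, with the following property.

$(\mathrm P_t)$ *The group-$t$ coordinates of the tokens in $I_t$ can be given arbitrary derivatives by an element of $\mathcal D$ that annihilates all earlier groups of all tokens.*

By triangularity, $(\mathrm P_0),\dots,(\mathrm P_t)$ make $I_t$ free through group $t$. The coordinate derivatives of $S$ give $(\mathrm P_0)$ after at most $R$ tokens are deleted.

Suppose that $I=I_{t-1}$ has been constructed, and put $B=[n]\setminus I$. Then $|B|\le C_1R\le n/8$. We use Section 4.4 with $\mathfrak a$ equal to group $t$, whose kernel is $\lambda$.

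*Independence.* The exponents of the pairs inside $I$ are independent modulo $\Gamma_{t-1}$. To see this, suppose that $\sum\nu_{i\ell}(\xi_i,\xi_\ell)\in\Gamma_{t-1}$, where the $\nu_{i\ell}$ are rational combinations of $\lambda$ and $\lambda^\top$. The derivations in $(\mathrm P_{t-1})$ annihilate $\Gamma_{t-1}$. As in Lemma 4.5, all derivatives of the sum in the variables of group $t-1$ vanish on $S$. By $(*)$, the sum is constant on $\Omega^I$, and hence every $\nu_{i\ell}$ is zero.

*Obstructions.* Consider a derivation that annihilates the $x_i$ and has $\omega_\partial=0$ on $\Gamma_{t-1}$. By (4.2), it annihilates all groups before $t$, and so $\partial u_i^a=\psi_i^a(\partial\xi)$ for $a\in\mathfrak a$.

Let $\mathcal P'$ be the space of arrays supported in $I$ with $\sum_e\tau_e(p)\omega(\gamma_e)=0$ for all $\omega\in\mathcal E'_t$. By (4.3), a subset of $I$ satisfies $(\mathrm P_t)$ if it supports no nonzero element of $\mathcal P'$. Define $\mathcal P\subset\mathcal P'$ in the same way with $\mathcal E_t$. Its codimension in $\mathcal P'$ is at most $k_t$.

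Let $p\in\mathcal P$ have support $J$, and let $\tau^{\rm in}(p)$ be the part of $\tau(p)$ on pairs inside $I$. The other terms of (4.3) involve only the $|J||B|$ functions $\lambda(\xi_i,\xi_\ell)$ with $i\in J$ and $\ell\in B$. By independence, $\langle\tau^{\rm in}(p)\rangle$ embeds in $\mathbb R\otimes_{\mathbb Q}(\Gamma_t/\Gamma_{t-1})$. Its image lies in the sum of the real annihilator of $\mathcal E_t$ and the span of these $|J||B|$ functions. Thus
$$\dim\langle\tau^{\rm in}(p)\rangle\le e_t+|J||B|.\tag{5.2}$$

By Lemma 4.4, $p$ has at most $n(3R+|B|)\le\kappa|I|$ edges inside $I$, where $\kappa=2(3+C_1)R$. Lemma 4.6 now applies. The arrays with $p^\circ=0$ form a subspace of $\mathcal P$ of codimension at most $(d+1)^2$. Choose $p_t$ in this subspace with maximal support $J_t$. Then $|J_t|\le8(d+1)\kappa$.

*Counting over all layers.* By Lemma 4.5(2), each token of $J_t$ forms an edge of $p_t$ with all but at most $d$ tokens of $I\setminus J_t$. This gives at least $n|J_t|/2$ edges.

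Apply Lemma 4.4 to these edges and to those obtained at all earlier layers, with $K_1=K_0(p_1,\dots,p_t)$. Their exponents are jointly independent, and $\operatorname{trdeg}K_1\le nR+nw\le2nR$. By (5.1) and (5.2),
$$\frac n2\sum_{t'\le t}|J_{t'}|\le3nR+\frac n8\sum_{t'\le t}|J_{t'}|,\qquad\text{so}\qquad\sum_{t'\le t}|J_{t'}|\le8R .$$

### 5.5 Complexity estimate

The projection of $\mathcal P'$ onto $I\setminus J_t$ has dimension at most $k_t+(d+1)^2$. Remove $J_t$ from $I$, together with at most that many further tokens given by the deletion principle. The remaining set $I_t$ satisfies $(\mathrm P_t)$. Since $t\le w\le R$, the total number of deleted tokens is at most
$$R+8R+\sum_{t'\le t}\big(k_{t'}+(d+1)^2\big)\le C_1R .$$
This closes the induction. The last set is free at the top level, and Theorem 1.3 follows from Section 4.3. ∎

## 6 Proof of Theorem 1.4

A general transformer can reuse a kernel, so new exponents need not be independent of old ones. The tokens already lost then enter later relations, and a direct count deteriorates exponentially with depth. We avoid this by counting twice. A coarse count shows that the obstructions have small support. A fine count then bounds the number of new tokens in that support.

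Put $\delta=27Rw^3$. Since $w\le2s$, we may assume that $n\ge C_2Rw^6$ for a large absolute constant $C_2$. It suffices to find a top-level free set of at least $n-\delta$ tokens.

By triangularity, every linear form in the coordinates of level $t$ is uniquely a form in the $x_i$ plus a sum $\sum_{i,a\le t}p_i^a\psi_i^a$. Call a relation *pure* if the first part is zero. Coordinate derivatives annihilate every $\psi_i^a$, so the first part of a relation is conormal to $S$. Hence pure relations have codimension at most $R$ among all relations. The same holds for any subspace of $\mathcal D$ that contains the coordinate derivatives.

We prove by induction on $t$ that there is a set $B_t$, with $|B_t|\le25Rwt$, such that:

- **(a)** The relations of level $t$ form a space of dimension at most $\delta$.
- **(b)** If a pure relation $c$ of level $t$ has $c_\ell=0$ for at least $n/2$ tokens $\ell\notin B_t$, then $c_\ell=0$ for all $\ell\notin B_t$.

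For $t=0$, take $B_0=\emptyset$. Now assume (a) and (b) at level $t$. By (a) and the deletion principle, some set $I$ of at least $n-\delta$ tokens is free at level $t$. We use Section 4.4 with $\mathfrak a=\{1,\dots,t+1\}$, so that $h\le w$ and $q\le2w$.

### 6.1 Coarse count

For a set $B$ with $|B|\le\delta$, let $\mathcal D_B$ consist of the $\partial\in\mathcal D$ with $\omega_\partial(\gamma_e)=0$ on all pairs that meet $B$. By Lemma 4.5(1), the exponents inside $I$ are independent modulo constants. By Lemma 4.3, the image of $\mathcal D_B$ in $K^E$ has a real basis and codimension at most
$$nR+\delta nq+|B|nq\le5\delta wn .$$

Let $p$ be the array of a pure relation of level $t+1$ for $\mathcal D_B$. By (4.3), $\tau(p)$ annihilates this image, so $\dim\langle\tau(p)\rangle\le5\delta wn$. By Lemma 4.4, $p$ has at most $7\delta wn\le14\delta w|I|$ edges inside $I$. Lemma 4.6 gives a linear decomposition $p=p^\circ+p'$, where $p^\circ$ is skew and $p'$ is supported on at most
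$$112\delta w^2+\delta\le r:=113\delta w^2$$
tokens.

Skew arrays define pure relations, so the arrays $p'$ do too. The $p'$ form a linear space. One of them therefore has a support $J_B$ containing the supports of all the others, and $|J_B|\le r$. Consequently,
$$\dim\{\text{relations of level }t+1\text{ for }\mathcal D_B\}\le R+w^2+w|J_B|.\tag{6.1}$$

### 6.2 Fine count

Put $J=J_\emptyset$ and $B=B_t$. Let $p$ be an array with support exactly $J$ that defines a pure relation for $\mathcal D$. In this subsection, freeness refers to level $t$.

By (b), every pure relation of level $t$ supported in $J\cup B$ vanishes on $J\setminus B$. The relations of level $t$ with that support thus have a projection of dimension at most $R$ onto $J\setminus B$. Deleting a set $J_0$ of at most $R$ tokens from $J\setminus B$ leaves a set $J_1$ that is free over $B$.

Similarly, by (a), deleting a set $Q_0$ of at most $\delta$ tokens from $[n]\setminus(J\cup B)$ leaves a set $Q$ that is free over $J\cup B$. It follows that $J_1\cup Q$ is free over $B$.

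Let $\mathcal Z\subset\mathbb R^E$ be the real span of the rational vectors $(\zeta_e)$ for which $\sum_e\zeta_e\gamma_e$ is constant. By Lemma 4.3, $\mathcal Z$ has codimension at most $nR$ in the real annihilator of $\mathcal E$. That annihilator contains $\langle\tau(p)\rangle$.

Consider the vectors of $\langle\tau(p)\rangle$ that lie in $\mathcal Z$, vanish on the pairs meeting $J_0$, and vanish on the pairs between $J$ and $Q_0$. They form a subspace of codimension at most
$$nR+2w(Rn+|J|\delta).\tag{6.2}$$
Every edge of $p$ meets $J$, so these vectors are supported on pairs inside $J_1\cup Q\cup B$. Since $\mathcal Z$ is defined over $\mathbb Q$, they are real combinations of rational vectors of $\mathcal Z$ supported on such pairs. By Lemma 4.5(1), they vanish on all pairs inside $J_1\cup Q$. Therefore (6.2) bounds the dimension of the real span of the entries of $\tau(p)$ between $J_1$ and $Q$.

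On the other hand, Lemma 4.5(2) shows that each token of $J_1$ forms an edge with at least $|Q|-w\ge n/2$ tokens of $Q$. The exponents of these edges are independent, so Lemma 4.4 gives
$$\frac n2|J_1|\le3nR+2wRn+2w\delta|J| .$$
We have $|J|\le|J_1|+26Rw^2$. For large $C_2$, we also have $2w\delta\le n/4$ and $52Rw^3\delta\le Rn$. Hence $|J_1|\le24Rw$, and so $|J\setminus B_t|\le25Rw$.

Set $B_{t+1}=B_t\cup J$. This set has the required size. Property (a) at level $t+1$ follows from (6.1), because $R+w^2+25Rw^3\le\delta$.

### 6.3 Relations that vanish at many tokens

It remains to prove (b). Put $B=B_{t+1}$. Let $c$ be a pure relation of level $t+1$, with array $p^\circ+p'$. Let $(C_{ab})$ be the matrix of $p^\circ$ in (4.4), and recall that $p'$ is supported in $B$. We claim that
$$c_\ell=\nabla\Phi(\xi_\ell)\quad(\ell\notin B),\qquad\Phi(\xi)=\sum_{a,b}C_{ab}u^av_b(\xi)-\sum_{i\in B}\sum_ap_i'^aF_a(\xi_i,\xi).\tag{6.3}$$
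The second sum comes directly from the definition of $\psi_i^a$. For the first, antisymmetry gives the identity
$$\sum_{i,a,b}C_{ab}v_b(\xi_i)\Big(u_i^a-\sum_\ell F_a(\xi_i,\xi_\ell)\Big)=\sum_{i,a,b}C_{ab}u_i^av_b(\xi_i)$$
on $\Omega^n$. Differentiate it with $C$ fixed, and use the fact that the brackets vanish along $S$. This proves (6.3).

Let $\mathcal D''\subset\mathcal D_B$ consist of the derivations that annihilate $C$, $p'$ and $(\xi_i^{\le t+1})_{i\in B}$. These are at most $w^2+2w|B|$ linear conditions. By (6.1), the relations for $\mathcal D''$ have dimension at most
$$R+2w^2+wr+2w|B|<n/2 .$$
If $\partial\xi_\ell^{\le t+1}$ does not take all values as $\partial$ ranges over $\mathcal D''$, then a nonzero relation for $\mathcal D''$ is supported at $\ell$ alone. This can happen for fewer than $n/2$ tokens.

Now suppose that $c$ vanishes at $n/2$ or more tokens outside $B$. For one of them, say $\ell$, the vector $\partial\xi_\ell^{\le t+1}$ takes all values. Every $\partial\in\mathcal D''$ annihilates the coefficients in (6.3) and obeys the chain rule for the exponentials $e^{\lambda_a(\xi_i,\xi_\ell)}$ with $i\in B$. Thus
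$$\partial\big(\Phi'(\xi_\ell)\big)=\nabla\Phi'(\xi_\ell)\cdot\partial\xi_\ell$$
for every partial derivative $\Phi'$ of $\Phi$, of any order. Starting from $\nabla\Phi(\xi_\ell)=0$, we conclude that all derivatives of $\Phi$ of positive order vanish at $\xi_\ell$.

At each point of the dense open subset of $S$ where its coefficients are defined, $\Phi$ is an analytic function on $\Omega$. It is therefore constant. By (6.3), $c$ vanishes outside $B$, which proves (b).

The induction is complete. At the top level, (a) and the deletion principle give a free set of at least $n-\delta$ tokens. Theorem 1.4 follows from Section 4.3. ∎

## 7 Conclusion

### 7.1 Summary of results

With softmax attention, the length independence found in [1] depends on the activation. On generic inputs, ReLU achieves it with a single averaging layer. Smooth activations achieve it when the outputs are single tokens. As soon as an output has two tokens, they require a size that grows with the length of the corresponding input.

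### 7.2 Masked self-attention

Under causal masking, the construction in [1, Section 7.2.4] uses $\mathcal O(dNn_{\max})$ parameters, and its authors ask for an architecture that avoids this dependence. ReLU activations provide one.

Here the sums in each attention channel run over $\ell\le i$, so the output at a position depends only on the prefix ending there. Interpolation is therefore possible only if the prefixes of the inputs can be labelled so that the labels along each $X^j$ form the set $Y^j$. Call such a dataset *causally consistent*.

**Proposition 7.1.** *Every causally consistent dataset with distinct tokens within each input is interpolated by a masked general ReLU transformer of size $\mathcal O(dM)$ with three attention channels.*

*Proof.* Choose a linear functional $\phi$ that is injective on the tokens of the dataset, and write $\phi_i=\phi(x_i)$. The first channel has scores $a\phi_\ell$ and values $\phi_\ell$. For $i\ge2$, the exponential sum $\sum_{\ell\le i}e^{a\phi_\ell}(\phi_\ell-\phi_i)$ has finitely many zeros in $a$. For a suitable $a$, the channel thus equals $\phi_i$ only when $i=1$. Three ReLU units turn this into the indicator of $i=1$. A uniform channel then computes $1/i$, as in Kazemnejad et al. [9].

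The third channel has scores $\beta/\ell$ and values $\phi_\ell$. It assigns a number $g(\pi)$ to each prefix $\pi$. Put $\epsilon_i=e^{\beta/i-\beta}$ and let $\beta\to\infty$, so that $\epsilon_{i+1}=o(\epsilon_i)$. For $i\ge2$, appending the $i$-th token changes $g$ by $\epsilon_i(\phi_i-\phi_1+o(1))$.

If $\pi$ has length $i$, its extensions therefore lie within $\mathcal O(\epsilon_{i+1})$ of $g(\pi)$. Any other prefix lies at distance at least a constant times $\epsilon_i$, as one sees at the first position where it differs from $\pi$ or has ended. For large $\beta$, each prefix and its extensions are consequently consecutive in the order given by $g$.

Mark the first prefix of each $X^j$, as well as $m^j$ of its prefixes whose labels exhaust $Y^j$. Give every prefix the label of its longest marked prefix. The labels along $X^j$ still form $Y^j$. In the order given by $g$, the label now changes at most $2(M+N)$ times. A piecewise affine function of $g$ with $\mathcal O(M)$ ReLU units computes it. ∎

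### 7.3 Perspectives and open questions

For a fixed number of sequences, Theorem 1.3 gives the sharp order in the input length. For general architectures, the optimal size lies between $n^{1/7}$ and $n$, and we have not determined it.

Our lower bounds concern unmasked attention, exact equality and almost all inputs. They say nothing about a particular finite vocabulary. Extending them to causal masking, and finding the rate of divergence in Proposition 2.1, remain open.

## References

[1] A. Alcalde, G. Fantuzzi, E. Zuazua. Exact sequence interpolation with transformers. *Math. Found. Mach. Learn.* 2, 2 (2026). arXiv:2502.02270.

[2] A. Alcalde, G. Fantuzzi, E. Zuazua. Clustering in pure-attention hardmax transformers and its role in sentiment analysis. *SIAM J. Math. Data Sci.* (2025).

[3] J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 252–268 (1971).

[4] E. Bierstone, P. D. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67, 5–42 (1988).

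[5] G. Dooley, A. Yang, Y. J. Zhu, D. Chiang, P. Cholak, A. Pillay. VC dimension and expressivity of real-valued transformers. arXiv:2609.31999.

[6] B. Geshkovski, C. Letrouit, Y. Polyanskiy, P. Rigollet. The emergence of clusters in self-attention dynamics. *NeurIPS* (2023).

[7] B. Geshkovski, P. Rigollet, D. Ruiz-Balet. Measure-to-measure interpolation using Transformers. arXiv:2411.04551.

[8] T. Kajitsuka, I. Sato. On the optimal memorization capacity of Transformers. *ICLR* (2025).

[9] A. Kazemnejad, I. Padhi, K. Natesan Ramamurthy, P. Das, S. Reddy. The impact of positional encoding on length generalization in Transformers. *NeurIPS* (2023).

[10] J. Kim, M. Kim, B. Mozafari. Provable memorization capacity of Transformers. *ICLR* (2023).

[11] J. Kirby. Exponential algebraicity in exponential fields. *Bull. Lond. Math. Soc.* 42, 879–890 (2010).

[12] A. Kozachinskiy. Lower bounds on transformers with infinite precision. arXiv:2412.20195.

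[13] M. Leshno, V. Y. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 861–867 (1993).

[14] S. Marcotte, J. Bruna. Universal interpolation for deep residual self-attention networks. arXiv:2610.01981.

[15] G. Nikolaou, T. Mencattini, D. Crisostomi, A. Santilli, Y. Panagakis, E. Rodolà. Language models are injective and hence invertible. *ICLR* (2026). arXiv:2510.15511.

[16] E. D. Sontag. Shattering all sets of $k$ points in "general position" requires $(k-1)/2$ parameters. *Neural Comput.* 9, 337–348 (1997).
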